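# Gradient Ascent as Kernel Mean Matching for Overparameterized Direct Density Ratio Estimation

Claude

*Autonomous unpublished manuscript*

## Abstract

The *non-negative correction* of the Bregman divergence was designed to let very flexible models estimate density ratios. Its guarantees, however, cover only models that are too small to activate it. In practice it is trained with a *gradient ascent heuristic*, which has been regarded as inessential. We show that, for models that can interpolate the data, this heuristic determines what is learned. For every smooth network and every smooth Bregman loss, small ascent and descent steps near the minimizers perform *kernel mean matching* with the tangent kernel. For the squared loss in the kernel regime, we obtain global results after one change: each ascent is followed by a descent on the same batch. The full-batch rule is then exactly a subgradient method for a convex function, and it gives root-$n$ importance weighting with no smoothness assumption on the ratio. With mini-batches of size $m$, it tracks kernel least-squares importance fitting with ridge parameter $1/(m-1)$ and attains the minimax $L^2$ rate. These guarantees hold from any initialization, with no penalty and no early stopping. Examples show that descent alone can fail, with or without the correction.

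## 1. Introduction

Density ratio estimation (DRE) supplies the weights for covariate shift adaptation and the scores for inlier-based outlier detection. A standard approach minimizes an empirical Bregman divergence (BD). Kato & Teshima (2021) observed that a flexible model can drive this objective down by inflating its outputs on the numerator sample, and they named the problem *train-loss hacking*. Building on positive-unlabeled learning (Kiryo et al., 2017), they isolated a part of the objective that is non-negative in the population and clipped it at zero. The resulting method is *deep direct DRE* (D3RE).

Why D3RE should work for flexible models has not been explained. Its error bounds assume a class of bounded complexity, on which the clipping is inactive with probability tending to one. The same bounds therefore hold without the correction. Analyses of related corrections have the same form (Lu et al., 2020; Wang et al., 2026). Other rates for DRE rely on explicit regularization or on networks of controlled size (Kanamori et al., 2012; Xu et al., 2025; Liu et al., 2026).

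For a model that can interpolate, the corrected objective cannot by itself identify the ratio. Its minimizers are constant on the numerator sample, and their values on the denominator sample need only satisfy one scalar inequality. Any explanation must involve the training algorithm. That algorithm has an unusual feature: when the clipped term is negative, it takes an *ascent* step on that term. Kato & Teshima treat this step as optional and suggest plain descent to readers who want a guarantee. We find that, in the interpolating regime, the guarantee comes from the ascent step.

The closest earlier observation is due to Karakida et al. (2023). They showed that two consecutive steps of flooding (Ishida et al., 2020) form a finite-difference gradient penalty. We use this idea, together with a fact specific to DRE: the gradient of the empirical BD is the difference between a weighted and an unweighted feature mean. Penalizing it is *kernel mean matching* (KMM; Huang et al., 2007).

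Three other ingredients have precedents. Reusing a batch for an ascent and a descent is familiar from sharpness-aware minimization (Foret et al., 2021; Andriushchenko & Flammarion, 2022). Slow flows along manifolds of minimizers have been derived for other algorithms (Arora et al., 2022; Wen et al., 2023). The statistical properties of the explicit convex estimators that appear as our limits are also largely known (Kanamori et al., 2012; Wong & Chan, 2018; Hirshberg et al., 2019). What is new is that unregularized D3RE dynamics reach these estimators.

Our main contributions are (1) an exact convex description of D3RE with paired steps, and a global convergence bound at a constant step size; (2) a limit theorem for the original rule with arbitrary smooth networks; and (3) root-$n$ importance weighting and the minimax $L^2$ rate. To our knowledge, these are the first statistical guarantees for a non-negative correction with an interpolating model trained by gradient steps.

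## 2. Problem setting

We observe independent i.i.d. samples $\{X^{\rm nu}_j\}_{j=1}^{n_{\rm nu}}$ from $p_{\rm nu}$ and $\{X^{\rm de}_i\}_{i=1}^{n_{\rm de}}$ from $p_{\rm de}$.

**Basic assumption and goal.** The target $r^*=p_{\rm nu}/p_{\rm de}$ is assumed to exist. Put $\chi=\mathbb E_{\rm de}[r^{*2}]$ and $\overline R=\sup r^*$, so that $1\le\chi\le\overline R$. D3RE has a hyperparameter $C\in(0,1]$. Our statistical results assume $\chi<1/C$, which is implied by the usual condition $C<1/\overline R$. We study the error on the denominator sample, where importance weights and outlier scores are used, and also the error in $L^2(p_{\rm de})$.

**Additional notation.** Sample averages are $\hat{\mathbb E}_{\rm nu}$ and $\hat{\mathbb E}_{\rm de}$, and the corresponding empirical $L^2$ norms are $\|\cdot\|_{\rm nu}$ and $\|\cdot\|_{\rm de}$. Asymptotic statements are for $n=\min\{n_{\rm nu},n_{\rm de}\}\to\infty$.

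### 2.1. Non-negative BD and its training rules

Let $f$ be smooth with $f''>0$ on an open interval that contains $1/C$ and the outputs of the model $r_w$. Following Kato & Teshima (2021), set
$$\ell_1(t)=tf'(t)-f(t)+A,\qquad \ell_2(t)=C\{tf'(t)-f(t)\}-f'(t),$$
where the constant $A$ makes $\ell_1$ non-negative. Then $\ell_1'(t)=tf''(t)$ and $\ell_2'(t)=(Ct-1)f''(t)$. Define
$$F(w)=\hat{\mathbb E}_{\rm nu}[\ell_2(r_w)-\ell_2(1/C)]\ge0,\qquad G(w)=\hat{\mathbb E}_{\rm de}[\ell_1(r_w)]-C\,\hat{\mathbb E}_{\rm nu}[\ell_1(r_w)].$$
Up to constants, the empirical BD is $L=F+G$, and its non-negative correction is $F+G_+$. With step size $\gamma$ and no regularizer, the existing training rules are as follows.

| Rule | Step if $G\ge0$ | Step if $G<0$ |
|---|---|---|
| Uncorrected descent | $-\gamma\nabla L$ | $-\gamma\nabla L$ |
| Corrected descent | $-\gamma\nabla L$ | $-\gamma\nabla F$ |
| Original D3RE | $-\gamma\nabla L$ | $+\gamma\nabla G$ |

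### 2.2. Kernel models and mean matching

Except in Theorem 2, we work under the following assumption.

**Assumption 1.** The loss is that of least-squares importance fitting (LSIF):
$$F(w)=\tfrac C2\|r_w-1/C\|_{\rm nu}^2,\qquad G(w)=\tfrac12\|r_w\|_{\rm de}^2-\tfrac C2\|r_w\|_{\rm nu}^2 .$$
The model is $r_w(x)=\langle w,\phi(x)\rangle$, where $\phi(x)=k(x,\cdot)$ lies in a separable reproducing kernel Hilbert space $\mathcal H$. The kernel is measurable, with $k(x,x)\le1$. The Gram matrix of the pooled sample has least eigenvalue $\Lambda>0$ almost surely. The step size satisfies $0<\gamma\le1/4$.

The model can thus fit any values on the data. We identify $w$ with $r_w$. All updates lie in the span of the sample features, so we take the initial point $w_0$ in this span. Write
$$\Sigma=\hat{\mathbb E}_{\rm de}[\phi\otimes\phi],\quad \Sigma_{\rm nu}=\hat{\mathbb E}_{\rm nu}[\phi\otimes\phi],\quad \mu=\hat{\mathbb E}_{\rm nu}[\phi],\quad D=\|w_0\|+\frac1C\sqrt{\frac{n_{\rm nu}+n_{\rm de}}{\Lambda}}.$$

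For weights $v$ on the denominator sample, the *maximum mean discrepancy* is
$$\mathrm{MMD}(v)=\|b(v)\|,\qquad b(v)=\hat{\mathbb E}_{\rm de}[v\phi]-\mu .$$
A function is used as weights through its values on that sample. In particular, $\nabla L(w)=\Sigma w-\mu=b(w)$.

Two classical estimators will appear. *Kernel unconstrained LSIF* (KuLSIF; Kanamori et al., 2012) is $r_\lambda=(\Sigma+\lambda)^{-1}\mu$. KMM with a second-moment constraint is
$$v^*=\arg\min\{\mathrm{MMD}(v):\|v\|_{\rm de}^2\le1/C\},\qquad \Delta=\mathrm{MMD}(v^*).\tag{1}$$

### 2.3. Failure of descent without ascent

The minimizers of $F+G_+$ are exactly the models that equal $1/C$ on the numerator sample and satisfy $\|r_w\|_{\rm de}^2\le1/C$. This description does not involve $r^*$. Both descent rules can fail even when $r^*\equiv1$.

**Proposition 1.** *Let $n_{\rm nu}=n_{\rm de}=n$, and use full batches.*

*(i) Let both distributions be uniform on $[0,1]$, and let $3k(x,x')=1+xx'+\int_0^1(x-t)_+(x'-t)_+dt$. Under uncorrected descent, the weights converge to some $v$. There is $c>0$ such that $\mathbb P(\|v\|_{\rm de}^2\ge cn)\ge c$ for all large $n$.*

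*(ii) Let $C<1$ and $w_0=0$, and let the Gram matrix be $(\mathbf 1\mathbf 1^\top+I)/2$. For large $n$, corrected descent converges to weights that all equal $C^{-1/2}+O(1/n)$.*

In (i), a weighted average of noisy responses has non-vanishing variance. The matrix in (ii) arises with high probability for a linear model with an intercept, when both distributions are uniform on a sufficiently large orthonormal set. There the correction controls the variance but leaves a bias of constant order. The proof is in Appendix A.

## 3. Direct DRE with paired ascent and descent

### 3.1. Paired D3RE

We make the descent step of D3RE unconditional.

> **Algorithm 1 (Paired D3RE).** In each round:
> 1. Choose a batch, and form $G$ and $L$ from it.
> 2. If $G(w)<0$, set $w\leftarrow w+\gamma\nabla G(w)$.
> 3. Set $w\leftarrow w-\gamma\nabla L(w)$.
>
> Let $w_t$ be the parameter after $t$ rounds. Output $\bar w_T=T^{-1}\sum_{t<T}w_t$.

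With full batches, this differs from the original rule only in that it never ascends twice in a row.

### 3.2. The hidden convex objective

Step 2 ascends an indefinite quadratic, and Step 3 descends a function that is unbounded below. Their combination nevertheless has an exact convex description. Put $M=(I-\gamma\Sigma)^{-1}$ and $\|y\|_M^2=\langle y,My\rangle$. Note that $I\preceq M\preceq\frac43I$.

**Proposition 2.** *The function*
$$V(w)=F(w)+G(w)_++\frac\gamma2\|b(w)\|_M^2$$
*is convex. Each full-batch round of Algorithm 1 is a step $w\mapsto w-\gamma M^{-1}\zeta$ with $\zeta\in\partial V(w)$.*

*Proof.* We have $V=\max\{V_0,V_1\}$, where $V_0=F+\frac\gamma2\|b\|_M^2$ and $V_1=L+\frac\gamma2\|b\|_M^2$ are convex and $V_1-V_0=G$. Since $b=\nabla L$ has derivative $\Sigma$,
$$M^{-1}\nabla V_1=\nabla L,\qquad M^{-1}\nabla V_0=(I-\gamma\Sigma)\nabla F+\gamma\Sigma\nabla L .$$
The first identity settles the case $G\ge0$. If $G<0$, the round maps $w$ to
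$$w+\gamma\nabla G-\gamma(\nabla L+\gamma\Sigma\nabla G)=w-\gamma\{(I-\gamma\Sigma)\nabla F+\gamma\Sigma\nabla L\},\tag{2}$$
because $\nabla G=\nabla L-\nabla F$. ∎

The ascent step therefore adds a squared MMD to the corrected loss. Although its coefficient is only $\gamma/2$, this term selects among the many minimizers of that loss.

## 4. Theoretical justification of the ascent step

### 4.1. Convergence to kernel mean matching

Let $b^*=b(v^*)$, and let $\lambda\ge0$ be the Lagrange multiplier of (1):
$$b^*(X_i^{\rm de})=-\lambda v_i^*\ \text{ for all }i,\qquad \lambda\,(\|v^*\|_{\rm de}^2-1/C)=0.\tag{3}$$
Then $v^*$ is the unique minimizer of $J(v)=\mathrm{MMD}(v)^2+\lambda\|v\|_{\rm de}^2$, and the minimum is $J^*=\Delta^2+\lambda/C$. If $\lambda>0$, then (3) gives $-b^*/\lambda=r_\lambda$, so $v^*$ consists of the values of KuLSIF.

**Theorem 1 (Global convergence).** *Under Assumption 1, put $s=1+\gamma\lambda$. For every data set, every $w_0$ and every $T$, full-batch Algorithm 1 satisfies*
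$$\frac1T\sum_{t<T}\Big[J(w_t/s)-J^*+\frac{2}{5\gamma}\Big(C\|w_t-s/C\|_{\rm nu}^2+4G(w_t)_+\Big)\Big]\le\frac52\gamma C\Delta^2J^*+\frac{3D^2}{\gamma^2T}.$$
*Moreover, $1\le s\le1+\gamma\Delta$.*

The proof is in Appendix B. We show in Appendix D that $\Delta^2=o_{\mathbb P}(1/n)$ when $\chi<1/C$. Hence a step size independent of $n$ minimizes $J$, in the long run, to *relative* error $o_{\mathbb P}(1/n)$. In the example of Proposition 1(ii), $v^*=n/(n+1)$, $\lambda=0$ and $\Delta^2=O(1/n)$. There Algorithm 1 returns the correct weights $1+O(1/n)$ for large $T$.

### 4.2. The original rule with arbitrary networks

The same mechanism operates in the original rule, for a general $f$ and a nonlinear model. Let $r_w(x)$ be smooth in a finite-dimensional parameter $w$. Let $\mathcal M$ be the set where $F=G=0$ and the vectors $\nabla G$ and $\nabla r_w(X_j^{\rm nu})$, $j\le n_{\rm nu}$, are linearly independent. This is a manifold of global minimizers of the corrected loss. The formula for $\ell_1'$ shows that, on $\mathcal M$,
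$$E(w):=\|\nabla G(w)\|^2=\big\|\hat{\mathbb E}_{\rm de}[r_w\psi_w]-\hat{\mathbb E}_{\rm nu}[\psi_w]\big\|^2,\qquad \psi_w=\nabla_wf'(r_w).$$
Thus $E$ is the squared MMD of the weights $r_w$ for the tangent kernel of $f'(r_w)$.

**Theorem 2 (Limiting flow).** *Let $z:[0,\tau]\to\mathcal M$ solve $\dot z=-\frac14\operatorname{grad}_{\mathcal M}E(z)$. For all sufficiently small $\gamma$ and $\epsilon=\|w_0-z(0)\|$, the iterates of the original full-batch D3RE satisfy*
$$\max_{t\le\tau/\gamma^2}\|w_t-z(\gamma^2t)\|=O(\gamma+\epsilon).$$

For kernel models we can describe the end point of this flow. Let $K$ be the Gram matrix of the denominator sample divided by $n_{\rm de}\ge2$, and let $\kappa_2$ be its second smallest eigenvalue.

**Corollary 1.** *Under Assumption 1, for almost every $z(0)\in\mathcal M$, the flow converges to a model whose weights $v$ satisfy*
$$\|v\|_{\rm de}^2=1/C,\qquad \mathrm{MMD}(v)^2\le\Delta^2+4\kappa_2/C.$$

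Both results are proved in Appendix C.

### 4.3. Error bound for importance weighting

**Theorem 3 (Root-$n$ weighting).** *Suppose that Assumption 1 holds, that $\mathcal H$ is dense in $L^2(p_{\rm de})$, and that $\chi<1/C$. Let $v$ be either (a) the output of full-batch Algorithm 1 for any $T\ge n^2D^2/\gamma^2$, or (b) a limit as in Corollary 1. Then:*

*(i) $\mathrm{MMD}(v)=o_{\mathbb P}(n^{-1/2})$ and $\|v\|_{\rm de}^2\le1/C+o_{\mathbb P}(1)$.*

*(ii) Suppose that, given the covariates and $w_0$, the responses $Y_i$ are independent, with means $g(X_i^{\rm de})$ and uniformly bounded variances. Then $\hat{\mathbb E}_{\rm de}[vY]-\mathbb E_{\rm nu}[g]$ is $o_{\mathbb P}(1)$ for every $g\in L^2(p_{\rm de})$, and $O_{\mathbb P}(n^{-1/2})$ for every $g\in\mathcal H$.*

*(iii) $\|v-r^*\|_{\rm de}^2\le1/C-\chi+o_{\mathbb P}(1)$, with equality in case (b).*

The ratio need not be smooth or bounded. The theorem applies to the example of Proposition 1(i), where uncorrected descent fails. The proof is in Appendix D.

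**Choice of $C$.** Part (iii) gives the exact price of a loose $C$ for the original rule in the small-step limit. The weights remain valid for averaging, but their squared error tends to $1/C-\chi$. The next result removes this price.

### 4.4. Estimation error bound on the $L^2$ norm

Now let each round of Algorithm 1 draw $m$ points from each sample, uniformly, independently and with replacement. The trained model tends to $1/C$ on the numerator sample, so we do not use it directly at new inputs. Instead we read an estimator off one full-batch gradient:
$$\hat r=\mu-(m-1)\nabla L(\bar w_T)\in\mathcal H.\tag{4}$$
With $\overline\Sigma=\mathbb E_{\rm de}[\phi\otimes\phi]$, define the usual approximation error and effective dimension,
$$\mathcal A(\lambda)=\min_{h\in\mathcal H}\big\{\|h-r^*\|^2_{L^2(p_{\rm de})}+\lambda\|h\|^2\big\},\qquad \mathcal N(\lambda)=\operatorname{tr}\big[\overline\Sigma(\overline\Sigma+\lambda)^{-1}\big].$$

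**Theorem 4 ($L^2$ convergence rate).** *Suppose that Assumption 1 holds with $k(x,x)=1$, that $\overline R<\infty$, and that $\chi<1/C$. Put*
$$\lambda=\frac1{m-1},\qquad \varepsilon_n=\mathcal A(\lambda)+\frac{\mathcal N(\lambda)}n .$$
*Assume that $n^a\le m\le n^{1-a}$ for some $a>0$, and that $\varepsilon_n\log n\to0$. There is $\gamma_0>0$, depending only on $C$ and $\chi$, such that for every $\gamma\in[1/n,\gamma_0]$, every $w_0$ and every $T\ge mD^2/\gamma^4$,*
$$\|\bar w_T-1/C\|_{\rm nu}^2=O_{\mathbb P}(\gamma^3/m),\qquad \|\bar w_T-(1+\lambda)r_\lambda\|_{\rm de}^2=O_{\mathbb P}(\gamma^2),$$
*and*
$$\|\bar w_T-r^*\|_{\rm de}^2=O_{\mathbb P}(\varepsilon_n+\gamma^2),\qquad \|\hat r-r^*\|_{L^2(p_{\rm de})}^2=O_{\mathbb P}(\varepsilon_n+m\gamma^2).$$

The model overfits the numerator sample completely, and yet it learns the ratio. The proof is in Appendix E.

Suppose that $r^*\in\mathcal H$ and $\mathcal N(\lambda)=O(\lambda^{-p})$ with $0<p<1$. Taking $m\asymp n^{1/(1+p)}$ and $\gamma=1/m$ gives
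$$\|\hat r-r^*\|_{L^2(p_{\rm de})}=O_{\mathbb P}\big(n^{-1/(2+2p)}\big).$$
This is the rate of tuned KuLSIF, which Kato & Teshima (2021) took as their benchmark. Consider a Matérn kernel of Sobolev order $\alpha>d/2$ on $[0,1]^d$, with $p_{\rm de}$ bounded. Then $p=d/(2\alpha)$, and the rate is $n^{-\alpha/(2\alpha+d)}$. It is minimax, because DRE with uniform $p_{\rm de}$ is density estimation.

**Remark 1 (Wide networks).** Fix the data and $T$. Consider networks of growing width whose initial outputs and tangent Gram matrices converge. Suppose their Jacobians on the sample vary by $o(1)$ on bounded balls around initialization, as in the tangent kernel regime (Jacot et al., 2018; Liu et al., 2020). By induction on the round, every limit point of their outputs on the sample follows Algorithm 1 for the limiting kernel, with some choice of branch when $G=0$. Our proofs allow either branch there. The bounds on sample values for Algorithm 1 thus hold in the infinite-width limit, provided that the limiting kernel satisfies the stated assumptions.

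## 5. Conclusion

For interpolating models, the two parts of D3RE have different roles. The non-negative correction bounds the second moment of the LSIF weights, and the ascent step makes those weights match the numerator distribution. With paired steps, the inverse batch size acts as a ridge parameter and gives the minimax rate.

Our statistical results concern the LSIF loss in the kernel regime. For Algorithm 1 they use averaged iterates and a training time proportional to $D^2$. The original rule is covered only for full batches and small steps, starting near its minimizers. We have not obtained rates for feature-learning networks or for adaptive optimizers.

## A. Proof of Proposition 1

**Part (i).** The weights follow $v\leftarrow v-\gamma(Kv-\mu|_{\rm de})$, where $\mu|_{\rm de}$ is the vector of values of $\mu$ on the denominator sample. They converge to $K^{-1}\mu|_{\rm de}$, that is, to
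$$v_i=\sum_j h_i(X^{\rm nu}_j).$$
Here $h_i$ is the element of the span of the denominator features that equals $1$ at $X_i^{\rm de}$ and $0$ at the other denominator points. It is $C^2$, and it is cubic between consecutive points.

With probability bounded away from zero, there are consecutive points $x_0<x_1<x_2<x_3$ with $x_2-x_1\le n^{-2}$ and both outer gaps at least $1/n$. Indeed, the smallest uniform spacing is at most $n^{-2}$ with limiting probability $1-e^{-1}$. Given this spacing, the others exceed it by rescaled uniform spacings. Its two neighbors are therefore at least $1/n$ with limiting conditional probability $e^{-2}$.

Condition on such a sample, and let $h=h_i$ correspond to $x_1$. Let $Q$ be the maximum of $|h|$ on the two outer intervals. Markov's inequality for polynomials gives $|h'|\le18nQ$ and $|h''|\le144n^2Q$ on them. The second bound extends to $[x_1,x_2]$, where $h''$ is affine. Thus
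$$1=|h(x_2)-h(x_1)|\le18Q/n+72Q/n^2,$$
and $Q\ge n/90$.

On one outer interval, the cubic $h$ takes the value $0$ and reaches modulus $Q$. By the Remez inequality there is an absolute $c_1>0$ such that, for every constant $y$, we have $|h-y|\ge c_1Q$ on at least half of that interval. For independent uniform $X,X'$, it follows that
$$\mathbb P(|h(X)-h(X')|\ge c_1Q)\ge1/(2n).$$
For independent symmetric variables, Lévy's inequality states that $\mathbb P(|\sum_jZ_j|\ge t)\ge\frac12\mathbb P(\max_j|Z_j|\ge t)$. Applying it to $v_i$ minus an independent copy yields
$$\mathbb P(|v_i|\ge c_1Q/2)\ge(1-e^{-1/2})/4.$$
Finally, $\|v\|_{\rm de}^2\ge v_i^2/n$.

**Part (ii).** By symmetry, the model takes one value $u$ on the numerator sample and one value $v$ on the denominator sample. Put $\eta=\gamma/2$ and $\rho=1+1/n$, and take $n$ so large that $\rho\sqrt C\le1$. The increments of $(u,v)$ are
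$$\eta\,(\rho-v,\ 1-\rho v)\ \text{ in an }L\text{-step},\qquad \eta(1-Cu)\,(\rho,\ 1)\ \text{ in an }F\text{-step}.$$
An $L$-step occurs exactly when $v^2\ge Cu^2$.

After the first step, $v\ge\eta$ and $u\le1/C$. An $F$-step preserves both bounds. An $L$-step moves $v$ toward $1/\rho\ge\eta$, and it increases $u$ only if $v<\rho$. In that case the new $u$ is at most
$$v/\sqrt C+\eta(\rho-v)\le\rho/\sqrt C\le1/C.$$
So both bounds persist.

The quantity $q=u-\rho v$ is unchanged by an $F$-step, and an $L$-step increases it by $\eta(\rho^2-1)v$. Hence $0\le q\le1/C$ and $v\le1/C$, and there are only finitely many $L$-steps. Afterwards $u\to1/C$, and $v\to(1/C-q)/\rho$. This limit is at most $C^{-1/2}$, because $G$ stays negative.

Just before the last $L$-step we have $v\ge\sqrt Cu$, so $q\le(1-\sqrt C)/C$. That step adds $O(1/n)$ to $q$. The limit of $v$ is therefore at least $C^{-1/2}-O(1/n)$. ∎

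## B. Proof of Theorem 1

The usual bound for a subgradient method has an error term as large as the MMD term in $V$. We avoid this loss by adding to the potential a linear term that counts the ascent steps.

**The reference point.** If $\lambda>0$, then (3) gives $\lambda/\sqrt C=\|b^*\|_{\rm de}\le\Delta$. Also $\Delta\le\mathrm{MMD}(0)\le1$. So $\lambda\le\Delta\le1$ and $s\le5/4$. Put $\theta=\gamma\lambda/s$, so that $1-\theta=1/s\ge4/5$.

Let $w^*$ be the element of the span with values $s/C$ on the numerator sample and $sv^*$ on the denominator sample. By (3), we have $G(w^*)\le0$, $\theta G(w^*)=0$ and $\lambda(b^*+\mu)=-\Sigma b^*$. Therefore
$$\nabla L(w^*)=b^*+\gamma\lambda(b^*+\mu)=M^{-1}b^*,\qquad \nabla F(w^*)=\gamma\lambda\mu,\qquad \nabla G(w^*)=sb^*.$$
Since $\nabla V_1=M\nabla L$ and $V_0=V_1-G$,
$$\nabla V_\sigma(w^*)=s(\sigma-\theta)b^*\qquad(\sigma=0,1).$$

**One round.** Let $\delta=w_t-w^*$ and $\delta'=w_{t+1}-w^*$. Let $\sigma=0$ if the round contains an ascent, and $\sigma=1$ otherwise. Put $x=s(\sigma-\theta)\in\{-\gamma\lambda,1\}$.

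The Hessians of $V_0$ and $V_1$ are
$$H_0=C\Sigma_{\rm nu}+\gamma\Sigma M\Sigma,\qquad H_1=\Sigma+\gamma\Sigma M\Sigma,$$
and $\gamma\|H_\sigma\|\le1/3$. Write $q_\sigma=\langle\delta,H_\sigma\delta\rangle$ and $q_\theta=(1-\theta)q_0+\theta q_1$. By Proposition 2, $\delta'=\delta-\gamma M^{-1}\zeta$ with $\zeta=xb^*+H_\sigma\delta$.

We have $G(w_t)-G(w^*)=s\langle b^*,\delta\rangle+(q_1-q_0)/2$, and $\sigma-\theta$ has the same weak sign as $G(w_t)$. Hence
$$\langle\delta,\zeta\rangle=(\sigma-\theta)\{G(w_t)-G(w^*)\}+\frac{q_\sigma+q_\theta}2\ge\frac45G(w_t)_++\frac{q_\sigma+q_\theta}2 .$$
Moreover, $\gamma^2\langle\zeta,M^{-1}\zeta\rangle\le2\gamma^2x^2\Delta^2+\gamma q_\sigma$. Expanding the square gives
$$\|\delta'\|_M^2-\|\delta\|_M^2\le-\gamma q_\theta-\tfrac85\gamma G(w_t)_++2\gamma^2\Delta^2x^2.\tag{5}$$

**Counting ascents.** Both possible values of $x$ satisfy $x^2=\gamma\lambda+(1-\gamma\lambda)x$. Let $e$ be the element of the span that equals $1$ on the numerator sample and $0$ on the denominator sample. For every $w$, we have $\langle e,\nabla L(w)\rangle=-1$ and $\langle e,\nabla G(w)\rangle=-C\hat{\mathbb E}_{\rm nu}[w]$. Thus
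$$\langle e,\delta'-\delta\rangle=\gamma\{1-(1-\sigma)C\hat{\mathbb E}_{\rm nu}[w_t]\}=\gamma\{x-(1-\sigma)C\hat{\mathbb E}_{\rm nu}[\delta]\}.$$

Define the potential $W(\delta)=\|\delta-\gamma\Delta^2(1-\gamma\lambda)M^{-1}e\|_M^2$. In its increment, the term of (5) that is linear in $x$ cancels:
$$W(\delta')-W(\delta)\le-\gamma q_\theta-\tfrac85\gamma G(w_t)_++2\gamma^3\lambda\Delta^2+2\gamma^2C\Delta^2\|\delta\|_{\rm nu}.$$
Since $J(w_t/s)-J^*=(\|\Sigma\delta\|^2+\lambda\|\delta\|_{\rm de}^2)/s^2$, we have
$$q_\theta\ge\tfrac45C\|\delta\|_{\rm nu}^2+\gamma\{J(w_t/s)-J^*\}.$$
Also $2\gamma\Delta^2\|\delta\|_{\rm nu}\le\frac25\|\delta\|_{\rm nu}^2+\frac52\gamma^2\Delta^4$. The $t$-th summand in the theorem is therefore at most
$$\frac{W(\delta)-W(\delta')}{\gamma^2}+2\gamma\lambda\Delta^2+\frac52\gamma C\Delta^4\le\frac{W(\delta)-W(\delta')}{\gamma^2}+\frac52\gamma C\Delta^2J^*.$$

An element of the span with value vector $y$ has squared norm at most $|y|^2/\Lambda$. Consequently,
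$$W(w_0-w^*)\le\tfrac43\big(\|w_0\|+\|w^*\|+\|e\|/4\big)^2\le3D^2.$$
Summing over $t$ completes the proof. ∎

## C. Proofs of Theorem 2 and Corollary 1

*Proof of Theorem 2.* We work in a small, relatively compact neighborhood of the curve $z$, up to the first exit time. All constants are uniform there. The final estimate shows that no exit occurs. Let $\sigma_t=1$ for a descent and $\sigma_t=0$ for an ascent, so that
$$w_{t+1}=w_t+(1-2\sigma_t)\gamma\nabla G(w_t)-\sigma_t\gamma\nabla F(w_t).$$

**Control of $G$.** On $\mathcal M$ we have $\nabla F=0$ and $\nabla G\ne0$. In a small enough neighborhood, a descent therefore lowers $G$ and an ascent raises it, by an amount between two positive multiples of $\gamma$. After $O(\epsilon/\gamma)$ steps, which move $w$ by $O(\epsilon)$, we have $|G(w_t)|=O(\gamma)$. This bound persists, and from then on runs of ascents have bounded length. We may assume that this holds from $t=0$.

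**Control of $F$.** Let $\rho(w)$ be the point where the local flow line of $\nabla G$ through $w$ meets $\{G=0\}$. This map is smooth, and $\mathrm d\rho\,\nabla G=0$. On $\{G=0\}$, its derivative is the orthogonal projection onto the tangent space. Thus $y_t=\rho(w_t)=w_t+O(\gamma)$ satisfies
$$y_{t+1}=y_t-\sigma_t\gamma\operatorname{grad}F(y_t)+O(\gamma^2),$$
where the gradient is taken along $\{G=0\}$.

By linear independence and $\ell_2''(1/C)>0$, the quantities $F$, $\|\operatorname{grad}F\|^2$ and $\operatorname{dist}(\cdot,\mathcal M)^2$ are comparable on this hypersurface. Since $\sqrt F$ is Lipschitz,
$$\sqrt{F(y_{t+1})}\le(1-c\gamma\sigma_t)\sqrt{F(y_t)}+O(\gamma^2).$$
As runs of ascents are bounded, $d_t:=\operatorname{dist}(w_t,\mathcal M)=O(\gamma+\epsilon e^{-c'\gamma t})$.

**Motion along $\mathcal M$.** Let $\Xi$ be $\rho$ followed by the nearest-point projection onto $\mathcal M$. It is constant on flow lines of $\nabla G$. At $q\in\mathcal M$, its derivative is the orthogonal projection $P_q$ onto $T_q\mathcal M$. Since $\nabla F$ vanishes on $\mathcal M$, we have $P_q\nabla^2F(q)=0$. Hence $\mathrm d\Xi(w_t)\nabla F(w_t)=O(d_t^2)$.

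For *either sign*, the point $w\pm\gamma\nabla G$ equals the time-$(\pm\gamma)$ flow of $\nabla G$ from $w$, minus $\frac{\gamma^2}2\nabla^2G\,\nabla G$, up to $O(\gamma^3)$. Also $\nabla^2G\,\nabla G=\frac12\nabla E$. Therefore $q_t=\Xi(w_t)$ satisfies
$$q_{t+1}=q_t-\frac{\gamma^2}4\operatorname{grad}_{\mathcal M}E(q_t)+O\big(\gamma(\gamma+d_t)^2\big).$$
Over $t\le\tau/\gamma^2$, the remainders sum to $O(\gamma+\epsilon^2)$. The discrete Grönwall inequality gives $\|q_t-z(\gamma^2t)\|=O(\gamma+\epsilon)$. Finally, $\|w_t-q_t\|=O(d_t)$. ∎

*Proof of Corollary 1.* Within the span, $\mathcal M$ is an ellipsoid parameterized by the sphere $\|v\|_{\rm de}^2=1/C$, and $E=\mathrm{MMD}(v)^2$.

We use two standard facts. By Łojasiewicz's theorem, every trajectory of an analytic gradient flow on a compact analytic manifold converges. For a diffeomorphism, the points whose orbits converge to a fixed point with an eigenvalue of modulus greater than one form a null set (Lee et al., 2019). Apply the second fact to the time-one map of the flow. Almost every trajectory then converges to a critical point with positive semidefinite Hessian.

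At such a point, $b(v)|_{\rm de}=\nu v$ for some $\nu\in\mathbb R$, and $K-\nu I\succeq0$ on $v^\perp$. The Courant–Fischer theorem gives $\nu\le\kappa_2$. By convexity,
$$\mathrm{MMD}(v)^2-\Delta^2\le2\nu\langle v,v-v^*\rangle_{\rm de}\le4\kappa_2/C,$$
because $0\le\langle v,v-v^*\rangle_{\rm de}\le2/C$. ∎

## D. Proof of Theorem 3

**Lemma 1.** *Under Assumption 1, if $\chi<1/C$, then $\Delta^2=o_{\mathbb P}(1/n)$ and $\kappa_2=o_{\mathbb P}(1/n)$.*

*Proof.* Let $\Pi_j$ project onto the first $j$ eigenvectors of $\overline\Sigma$. Almost surely $\phi(X)$ lies in the closure of the range of $\overline\Sigma$. Dominated convergence gives
$$\tau_j:=\mathbb E_{\rm de}\big[(1+r^*+r^{*2})\|(I-\Pi_j)\phi\|^2\big]\to0 .$$
The vector $\xi=b(r^*)$ has mean zero. It satisfies $\|\xi\|=O_{\mathbb P}(n^{-1/2})$ and $\mathbb E\|(I-\Pi_j)\xi\|^2\le\tau_j/n$.

Fix $j$. Since $\|\Sigma-\overline\Sigma\|\to0$ in probability, $h=(\Pi_j\Sigma\Pi_j)^{-1}\Pi_j\xi$ is well defined in the range of $\Pi_j$ with probability tending to one. Moreover, $\|h\|=O_{\mathbb P}(n^{-1/2})$. As $\|r^*-h\|_{\rm de}^2\to\chi<1/C$, the weights $r^*-h$ are feasible in (1) with probability tending to one. Using $(I-\Pi_j)\overline\Sigma\Pi_j=0$, we obtain
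$$\Delta\le\|\xi-\Sigma h\|=\|(I-\Pi_j)(\xi-\Sigma h)\|\le\|(I-\Pi_j)\xi\|+o_{\mathbb P}(n^{-1/2}).$$

Next, the $n_{\rm de}-j$ smallest eigenvalues of $K$ sum to at most $\operatorname{tr}[(I-\Pi_j)\Sigma]$. Hence $(n_{\rm de}-j-1)\,\mathbb E\kappa_2\le\tau_j$. Letting $n\to\infty$ and then $j\to\infty$ proves both claims. ∎

*Proof of Theorem 3.* (i) In case (b), combine Lemma 1 with Corollary 1.

In case (a), the right-hand side of Theorem 1 is $o_{\mathbb P}(1/n)$, and $s\to1$. With $w^*$ as in Appendix B, Jensen's inequality gives
$$\mathrm{MMD}(\bar w_T)\le\|M^{-1}b^*\|+\|\Sigma(\bar w_T-w^*)\|=o_{\mathbb P}(n^{-1/2}).$$
Also $\|w_t\|_{\rm de}^2\le2G(w_t)_++C\|w_t\|_{\rm nu}^2$. By Theorem 1, the time average of the right-hand side is $1/C+o_{\mathbb P}(1)$. Another use of Jensen's inequality gives the norm bound.

(ii) The conditional variance of $\hat{\mathbb E}_{\rm de}[vY]$ is $O(\|v\|_{\rm de}^2/n)$. For any $h\in\mathcal H$, its conditional bias satisfies
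$$|\hat{\mathbb E}_{\rm de}[vg]-\mathbb E_{\rm nu}[g]|\le\|v\|_{\rm de}\|g-h\|_{\rm de}+\|h\|\,\mathrm{MMD}(v)+|(\hat{\mathbb E}_{\rm nu}-\mathbb E_{\rm nu})h|+\sqrt\chi\,\|g-h\|_{L^2(p_{\rm de})}.$$
If $g\in\mathcal H$, take $h=g$. Otherwise, let $n\to\infty$ and then $h\to g$.

(iii) The last bound with $g=r^*$ gives $\langle v,r^*\rangle_{\rm de}\to\chi$. Thus $\|v-r^*\|_{\rm de}^2=\|v\|_{\rm de}^2-\chi+o_{\mathbb P}(1)$. In case (b), $\|v\|_{\rm de}^2=1/C$. ∎

## E. Proof of Theorem 4

Put $r^\circ=(1+\lambda)r_\lambda$. Let $w^\circ$ be the element of the span that equals $1/C$ on the numerator sample and $r^\circ$ on the denominator sample. Since $\lambda=1/(m-1)$,
$$(1-\tfrac1m)\Sigma r^\circ+\tfrac1mr^\circ=\mu,\qquad\text{equivalently,}\qquad \Sigma r^\circ-\mu=\lambda(\mu-r^\circ).\tag{6}$$
A subscript $\beta$ marks quantities computed on a batch. The symbols $\mathbb E_\beta$ and $\mathbb P_\beta$ refer to the draw of batches given the data. Let
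$$b^\circ=\nabla L_\beta(w^\circ),\qquad Z=\big(2G_\beta(w^\circ)+3\gamma\|b^\circ\|^2\big)_+ .$$

### E.1. Error of the reference function

**Lemma 2.** *Both $\|r^\circ-r^*\|^2_{L^2(p_{\rm de})}$ and $\eta:=\|r^\circ-r^*\|_{\rm de}^2+(\|r^\circ\|+\overline R)^2/m$ are $O_{\mathbb P}(\varepsilon_n)$.*

*Proof.* We use Lemma 3.6 of Rudi et al. (2013): if $\frac9{n_{\rm de}}\log\frac{n_{\rm de}}\delta\le\lambda\le\|\overline\Sigma\|$, then $\overline\Sigma+\lambda\preceq2(\Sigma+\lambda)$ with probability at least $1-\delta$. Our conditions on $m$ allow $\delta=1/n$ for large $n$. We work on this event.

Let $h$ attain $\mathcal A(\lambda)$, and let $\xi=b(r^*)$. Then $r_\lambda=\tilde r-(\Sigma+\lambda)^{-1}\xi$, where $\tilde r$ minimizes $\|r-r^*\|_{\rm de}^2+\lambda\|r\|^2$. Hence
$$\|r_\lambda-r^*\|_{\rm de}^2+\lambda\|r_\lambda\|^2\le2\big(\|h-r^*\|_{\rm de}^2+\lambda\|h\|^2\big)+4\langle\xi,(\overline\Sigma+\lambda)^{-1}\xi\rangle .$$
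The right-hand side has mean at most $2\mathcal A(\lambda)+4(\overline R^2+\overline R)\mathcal N(\lambda)/n$. The operator inequality then gives
$$\|r_\lambda-h\|^2_{L^2(p_{\rm de})}\le2\big(\|r_\lambda-h\|_{\rm de}^2+\lambda\|r_\lambda-h\|^2\big)=O_{\mathbb P}(\varepsilon_n).$$

Finally, $\|h\|\ge\|h\|_{L^2(p_{\rm de})}$ and $\chi\ge1$ imply $\mathcal A(\lambda)\ge\lambda/(1+\lambda)=1/m$. This absorbs both the factor $1+\lambda$ and the term $\overline R^2/m$. ∎

### E.2. A bound that does not depend on the branch

**Lemma 3.** *Let $\delta=w_t-w^\circ$ and $\delta'=w_{t+1}-w^\circ$. Put $S=\gamma\Sigma_\beta$ and $S'=\gamma C\Sigma_{{\rm nu},\beta}$. Whether or not the round contains an ascent,*
$$\|\delta'\|^2-\|\delta\|^2\le U+\gamma Z,\qquad U:=-\tfrac14\langle\delta,S'\delta\rangle-\|S\delta\|^2-2\gamma\langle S\delta,b^\circ\rangle+3\gamma^4\|b^\circ\|^2.$$

*Proof.* We have $0\preceq S,S'\preceq\gamma I\preceq I/4$. Also $\gamma\nabla F_\beta(w_t)=S'\delta$ and $\gamma\nabla L_\beta(w_t)=S\delta+\gamma b^\circ$.

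Suppose there is an ascent. By (2),
$$\delta-\delta'=(I-S)S'\delta+S^2\delta+\gamma Sb^\circ.$$
The squared norm of this vector is at most $3\|S'\delta\|^2+\frac3{16}\|S\delta\|^2+3\gamma^4\|b^\circ\|^2$. Moreover,
$$-2\langle\delta,\delta-\delta'\rangle=-2\langle\delta,S'\delta\rangle+2\langle S\delta,S'\delta\rangle-2\|S\delta\|^2-2\gamma\langle S\delta,b^\circ\rangle.$$
Use $2\langle S\delta,S'\delta\rangle\le\frac14\|S\delta\|^2+4\|S'\delta\|^2$ and $\|S'\delta\|^2\le\frac14\langle\delta,S'\delta\rangle$. The increment is then at most $U$.

Suppose there is no ascent. Then $G_\beta(w_t)\ge0$, so
$$2\gamma L_\beta(w_t)\ge2\gamma F_\beta(w_t)=\langle\delta,S'\delta\rangle.$$
As $L_\beta$ is quadratic and $L_\beta(w^\circ)=G_\beta(w^\circ)$,
$$2\gamma\langle\nabla L_\beta(w_t),\delta\rangle=2\gamma\{L_\beta(w_t)-G_\beta(w^\circ)\}+\langle\delta,S\delta\rangle.$$
Since $\langle\delta,S\delta\rangle\ge4\|S\delta\|^2$, the increment is at most
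$$2\gamma G_\beta(w^\circ)-\langle\delta,S'\delta\rangle-4\|S\delta\|^2+\|S\delta+\gamma b^\circ\|^2.$$
This exceeds $U$ by at most
$$2\gamma G_\beta(w^\circ)-2\|S\delta\|^2+4\gamma\langle S\delta,b^\circ\rangle+\gamma^2\|b^\circ\|^2\le2\gamma G_\beta(w^\circ)+3\gamma^2\|b^\circ\|^2\le\gamma Z.\qquad∎$$

### E.3. Bounding the effect of the switch

**Lemma 4.** *There is $\gamma_0\in(0,1/4]$, depending only on $C$ and $\chi$, such that the following holds for $\gamma\in[1/n,\gamma_0]$. With probability tending to one, $\|r^\circ\|_{\rm de}^2\le1/C$ and $\mathbb E_\beta Z\le\gamma^3/m$.*

*Proof.* Let $\|\cdot\|_\beta$ be the empirical norm on the denominator batch, and put $y=\|r^\circ\|_\beta$. Then $2G_\beta(w^\circ)=y^2-1/C$ and $\|b^\circ\|\le y+1$. Because $\chi<1/C$, we can choose $\omega,\gamma_0>0$ such that
$$y^2+3\gamma_0(y+1)^2\le1/C\qquad\text{whenever }y\le\sqrt\chi+3\omega.$$
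For such $y$ we have $Z=0$.

With probability tending to one, $\|r^*\|_{\rm de}\le\sqrt\chi+\omega$ and $\eta\le\omega^2$. This proves the first claim. On this event, Hoeffding's inequality gives
$$\mathbb P_\beta(\|r^*\|_\beta>\sqrt\chi+2\omega)\le\exp(-2m\omega^4/\overline R^4).$$
By the definition of $\eta$, the variable $\|r^\circ-r^*\|_\beta^2/\eta$ is a sum of $m$ independent variables in $[0,1]$ with total mean at most one. Its exponential moment is therefore at most $e^{e-1}<6$. Thus
$$\mathbb P_\beta(Z>0)\le\exp(-2m\omega^4/\overline R^4)+6\exp(-\omega^2/\eta).$$

We have $m\ge n^a$, and $\eta\log n\to0$ in probability by Lemma 2. So this bound is below any fixed negative power of $n$, with probability tending to one. Finally, $y^2\le\|r^\circ\|^2\le m\eta$ gives $Z=O(m)$, while $\gamma^3/m\ge n^{-4}$. ∎

### E.4. Completion of the proof

Because $k(x,x)=1$, the diagonal terms of a batch contribute a ridge:
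$$\mathbb E_\beta[\Sigma_\beta^2]=(1-\tfrac1m)\Sigma^2+\tfrac1m\Sigma .$$
The numerator and denominator batches are independent, and $\Sigma w^\circ=\Sigma r^\circ$. By (6), the cross term of $U$ therefore has mean zero:
$$\mathbb E_\beta[\Sigma_\beta b^\circ]=\Sigma\big\{(1-\tfrac1m)\Sigma r^\circ+\tfrac1mr^\circ-\mu\big\}=0 .$$
Splitting $b^\circ$ into its mean and its fluctuation, and using (6) and Lemma 2, we get
$$m\,\mathbb E_\beta\|b^\circ\|^2\le m\lambda^2(1+\|r^\circ\|)^2+\|r^\circ\|_{\rm de}^2+1=O_{\mathbb P}(1).$$

On the event of Lemma 4, $\|w_0-w^\circ\|\le D$. Take expectations in Lemma 3, sum over $t<T$, and multiply by $m/(\gamma^2T)$. With $\delta_t=w_t-w^\circ$, this gives
$$\frac1T\sum_{t<T}\mathbb E_\beta\Big[\frac{mC}{4\gamma}\|\delta_t\|_{\rm nu}^2+\|\delta_t\|_{\rm de}^2+(m-1)\|\Sigma\delta_t\|^2\Big]\le\frac{mD^2}{\gamma^2T}+3\gamma^2m\,\mathbb E_\beta\|b^\circ\|^2+\frac m\gamma\mathbb E_\beta Z=O_{\mathbb P}(\gamma^2).$$
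By the inequalities of Jensen and Markov, the bracket evaluated at $\bar\delta=\bar w_T-w^\circ$ is $O_{\mathbb P}(\gamma^2)$. This proves the first two claims of the theorem, and Lemma 2 then gives the third.

Finally, (4) and (6) imply $\hat r-r^\circ=-(m-1)\Sigma\bar\delta$. Hence
$$\|\hat r-r^\circ\|^2_{L^2(p_{\rm de})}\le\|\hat r-r^\circ\|^2=O_{\mathbb P}(m\gamma^2).$$
Together with Lemma 2, this proves the last claim. ∎
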